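\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{A Short Proof That Monotone Gradient Aggregation Is Affine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the gradients of convex losses produces a monotone operator.
Boudou, Le Bars, Gupta and Bellet proved that, in dimension at least two, the only aggregation rules with this property are nonnegative weighted sums plus a constant.
We give a shorter proof of their theorem, which likewise assumes no regularity of the rule.
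Testing monotonicity along a line shows that each one-dimensional projection of the output is determined by the same projection of the inputs.
One substitution then turns this fact into the definition of linearity.
The argument also covers smooth and separable losses, and it removes a continuity assumption from the known result for strongly convex losses.
\end{abstract}

\section{Introduction}\label{sec:intro}

A first-order learning algorithm has to combine the gradients of several losses, one per sample or per client, into a single direction.
Given losses $\ell_1,\ldots,\ell_n:\R^d\to\R$, an \emph{aggregation rule} $F:(\R^d)^n\to\R^d$ and a step size $\gamma>0$, it iterates
\begin{equation}\label{eq:update}
  \theta_{t+1}=\theta_t-\gamma\,\F(\theta_t),
  \qquad\text{where}\quad
  \F(\theta):=F\big(\nabla\ell_1(\theta),\ldots,\nabla\ell_n(\theta)\big).
\end{equation}
If the losses are convex and $F$ is the mean, then $\F$ is \emph{monotone}:
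\begin{equation}\label{eq:monotone}
  \ip{\theta-\omega}{\F(\theta)-\F(\omega)}\ge 0
  \qquad\text{for all }\theta,\omega\in\R^d .
\end{equation}
This inequality and its refinements underlie the usual analyses of convergence and of algorithmic stability \citep{hardt2016}.
In applications the mean is often replaced by another rule, such as a clipped mean for privacy \citep{abadi2016} or a trimmed mean for robustness \citep{yin2018}.
\citet{boudou2026} determined exactly which rules still guarantee~\eqref{eq:monotone}.

\paragraph{Main result.}
Our contribution is a simpler proof of their characterization, given in full in Section~\ref{sec:proof}.

\begin{mdframed}
\textbf{Theorem~\ref{thm:main} (informal).}
\emph{For $d>1$, a rule that guarantees monotonicity for all convex losses is a nonnegative weighted sum plus a constant.}
\end{mdframed}

\noindent
The original proof shows that moving one input by $w$ moves the output by a multiple $\lambda w$.
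The multiplier may at first depend on $w$, on the input being moved, and on all the other inputs, and most of the work goes into removing these dependences.
We introduce no multiplier.
We look at the components of the output that do \emph{not} move, and obtain the \emph{projection property}: for every $\delta\in\R^d$ and all $g,h\in(\R^d)^n$,
\begin{equation}\label{eq:P}\tag{P}
  \ip{\delta}{g_i}=\ip{\delta}{h_i}\ \text{ for all } i
  \quad\Longrightarrow\quad
  \ip{\delta}{F(g)}=\ip{\delta}{F(h)} .
\end{equation}
This is a statement about all inputs at once, and joint linearity can be read off from it.

\paragraph{Consequences for restricted losses (cf.\ Section~\ref{sec:consequences}).}
The same argument applies to smaller classes of losses.
It recovers the results of \citet{boudou2026} on co-coercivity for smooth losses and on monotonicity for separable losses.
For strongly convex losses, it shows that their continuity assumption on $F$ is unnecessary.
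The ideas we take from earlier work are identified in Section~\ref{sec:related}.

\section{Projections Force Monotone Aggregation to Be Affine}\label{sec:proof}

We write $e_1,\ldots,e_d$ for the standard basis of $\R^d$, $[v]_k$ for the $k$-th coordinate of $v$, and $g=(g_1,\ldots,g_n)$ for a tuple of input vectors.

\begin{theorem}[{\citealp[Theorem~1]{boudou2026}}]\label{thm:main}
Let $d>1$, $n\ge1$, and let $F:(\R^d)^n\to\R^d$ be any map.
The operator $\F$ in~\eqref{eq:update} is monotone for all convex losses if and only if $F$ is \emph{positively affine}, meaning that for some $\alpha_1,\ldots,\alpha_n\ge0$ and $C\in\R^d$,
\[
  F(g)=\sum_{i=1}^n\alpha_i g_i+C \qquad\text{for all } g\in(\R^d)^n .
\]
If such a rule is permutation-invariant and idempotent ($F(v,\ldots,v)=v$ for all $v$), it is the arithmetic mean.
\end{theorem}

\begin{proof}
Gradients of convex functions are monotone, and \eqref{eq:monotone} is preserved by nonnegative combinations and by adding a constant.
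This gives sufficiency.
For necessity, subtract the constant $C:=F(0)$, so that $F(0)=0$.

\medskip\noindent\textbf{Step 1: monotonicity gives~\eqref{eq:P}.}
Replacing the inputs one at a time, we may suppose that $g$ and $h$ differ in exactly one input $i$.
Then $w:=h_i-g_i$ is nonzero and orthogonal to $\delta$.
Take the convex losses
\begin{equation}\label{eq:losses}
  \ell_i(\theta)=\ip{g_i}{\theta}+\frac{\ip{w}{\theta}^2}{2\|w\|^2},
  \qquad
  \ell_j(\theta)=\ip{g_j}{\theta}\quad(j\ne i).
\end{equation}
Their tuple of gradients is $g$ at the origin and $h$ at every point $w+t\delta$.
By~\eqref{eq:monotone},
\begin{equation}\label{eq:line}
  \ip{w+t\delta}{F(h)-F(g)}\ge0\qquad\text{for all }t\in\R .
\end{equation}
The coefficient of $t$ must therefore vanish, which is~\eqref{eq:P}.

\medskip\noindent\textbf{Step 2: \eqref{eq:P} gives linearity.}
With $\delta=e_k$, property~\eqref{eq:P} says that $[F(g)]_k=\phi_k([g_1]_k,\ldots,[g_n]_k)$ for some function $\phi_k:\R^n\to\R$, and $\phi_k(0)=0$.
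Now let $k\in\{2,\ldots,d\}$, $x,y\in\R^n$ and $t\in\R$.
With $\delta=e_1+te_k$, $g_i=(x_i+ty_i)e_1$ and $h_i=x_ie_1+y_ie_k$, it says that
\begin{equation}\label{eq:linear}
  \phi_1(x+ty)=\phi_1(x)+t\,\phi_k(y).
\end{equation}
Setting $x=0$ and $t=1$ gives $\phi_k=\phi_1$, so \eqref{eq:linear} states that this common function is linear.
Writing it as $x\mapsto\sum_i\alpha_ix_i$, we get $F(g)=\sum_i\alpha_ig_i$.
Inequality~\eqref{eq:line} with $\delta=0$ now reads $\alpha_i\|w\|^2\ge0$, so $\alpha_i\ge0$ for every $i$.

\medskip
Finally, for a positively affine rule, idempotence gives $C=0$ and $\sum_i\alpha_i=1$, and permutation invariance makes the $\alpha_i$ equal.
\end{proof}

\begin{remark}\label{rem:scope}
Necessity uses only the quadratics~\eqref{eq:losses}, while sufficiency holds for arbitrary monotone inputs.
The theorem is thus the same whether one admits only differentiable convex losses, subgradient selections of nonsmooth ones, or all monotone operators.
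Also, Step~2 uses monotonicity only for the sign of the weights: for $d>1$, any map satisfying~\eqref{eq:P} has the form $F(g)=\sum_i\alpha_ig_i+C$ with $\alpha\in\R^n$.
\end{remark}

\section{Consequences for Restricted Classes of Losses}\label{sec:consequences}

The proof of Theorem~\ref{thm:main} is complete, and nothing below is needed for it.
Since the losses enter only through~\eqref{eq:line}, we can treat a smaller class by checking which instances of that inequality it provides.
Definitions are collected in Appendix~\ref{app:definitions}.

\subsection{Smooth Losses}

We first recover the co-coercive version of the theorem \citep[Section~2]{boudou2026}.

\begin{corollary}\label{cor:smooth}
Let $d>1$ and $L>0$. The following are equivalent:
(i) $\F$ is co-coercive for all convex $L$-smooth losses;
(ii) $\F$ is monotone for all such losses;
(iii) $F$ is positively affine.
\end{corollary}

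\begin{proof}
Co-coercivity implies monotonicity.
Assume (ii), and multiply the quadratic term in~\eqref{eq:losses} by $L$.
The losses are then $L$-smooth, and comparing the points $0$ and $(w+t\delta)/L$ gives~\eqref{eq:line} again, hence (iii).
Assume (iii), and put $A=\sum_i\alpha_i$ and $\Delta_i=\nabla\ell_i(\theta)-\nabla\ell_i(\omega)$.
By the Cauchy--Schwarz inequality and the Baillon--Haddad inequality~\eqref{eq:BH},
\[
  \Big\|\sum_i\alpha_i\Delta_i\Big\|^2
  \le A\sum_i\alpha_i\|\Delta_i\|^2
  \le AL\,\Big\langle\theta-\omega,\ \sum_i\alpha_i\Delta_i\Big\rangle .
\]
This is (i), with any positive constant $L_\F\ge AL$.
\end{proof}

\subsection{Strongly Convex Losses}

Strongly convex losses have injective gradients, so one input can no longer move while the others stay fixed.
\citet[Appendix~B]{boudou2026} handle this by a limit that requires $F$ to be continuous, and they suggest that this assumption should be removable.
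We confirm this.
Moving one input is the difference of two moves of all inputs, and the equalities in~\eqref{eq:P} pass to such differences without any limit.
The proof is in Appendix~\ref{app:strong}.

\begin{theorem}\label{thm:strong}
Let $d>1$, $\mu>0$, and let $F:(\R^d)^n\to\R^d$ be any map.
Then $\F$ is monotone for all $\mu$-strongly convex losses if and only if $F$ is positively affine.
It is strongly monotone for all such losses if and only if, in addition, $\sum_i\alpha_i>0$.
\end{theorem}

\subsection{Separable Losses}

For separable losses, \citet[Section~4]{boudou2026} deduce from a condition on Jacobians that a rule preserving monotonicity must act coordinate-wise, and they prove that the coordinate-wise trimmed mean does preserve it.
Inequality~\eqref{eq:line} identifies all such rules without differentiating.

\begin{corollary}\label{cor:separable}
Let $d\ge1$. The operator $\F$ is monotone for all separable convex losses if and only if, for every $k$, we have $[F(g)]_k=\phi_k([g_1]_k,\ldots,[g_n]_k)$ with $\phi_k$ nondecreasing in each argument.
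\end{corollary}

\begin{proof}
The losses~\eqref{eq:losses} are separable when $w$ is a multiple of some $e_m$, so \eqref{eq:line} holds for these $w$.
Taking $\delta=e_k$ with $k\ne m$ shows that changing $[g_i]_m$ leaves $[F(g)]_k$ unchanged.
Taking $\delta=0$ shows that $[F(g)]_m$ is nondecreasing in $[g_i]_m$.
Conversely, for such a rule and separable convex losses, $[\F(\theta)]_k$ is a nondecreasing function of $[\theta]_k$ alone, so every coordinate contributes a nonnegative term to~\eqref{eq:monotone}.
\end{proof}

When $d=1$ every loss is separable, so the hypothesis $d>1$ in Theorem~\ref{thm:main} cannot be dropped.

\section{Sources of the Argument in Related Work}\label{sec:related}

\paragraph{Earlier proofs of the theorem.}
The only earlier proofs we know are the two given by \citet{boudou2026}.
Their main proof has three steps.
The first shows by contradiction, using a separating bisector, that the increment of the output is a nonnegative multiple of the increment of a single input.
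The second shows that $F$ is affine in each input, with separate cases for independent and collinear vectors.
The third compares these affine representations in pairs to show that each slope is independent of the other inputs, and then shows that the residual is constant.
Their alternative proof (Appendix~E there) also passes through a coordinate-wise form of $F$.
It reaches that form through almost-everywhere Jacobians, and assumes that $F$ is absolutely continuous on lines.

The test losses~\eqref{eq:losses}, one rank-one quadratic and $n-1$ linear functions, are theirs.
For a single input, \eqref{eq:line} carries the same information as their first step.
What we add is to evaluate one such test along a whole line, which removes the separation argument, and to read the outcome as~\eqref{eq:P}, which lets the identity~\eqref{eq:linear} replace their second and third steps.

\paragraph{Characterizations of weighted means.}
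Step~2 adapts a classical idea: a coordinate-wise rule that respects a linear relation among the coordinates satisfies a Cauchy-type functional equation.
This idea characterizes weighted averages in allocation problems \citep{aczel1980,aczel1984}, in opinion pooling \citep{mcconway1981} and in algebraic aggregation theory \citep{rubinstein1986}.
Related results single out weighted averages among interval aggregation rules \citep{endriss2022}, and the mean among measurable location estimators that are both coordinate-wise and affine equivariant (\citealp{donoho1982}; see \citealp[Chapter~7]{rousseeuw1987}).
None of these results is invoked in our proof.
Arguments of this kind typically obtain additivity first, and then need a regularity condition to reach linearity over $\R$.
Here \eqref{eq:P} holds in every direction $e_1+te_k$, so additivity and homogeneity come together in~\eqref{eq:linear}.

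\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} comes down to two facts.
Monotonicity forces a rule to aggregate each direction separately, and a rule that does so along the axes and along the oblique directions is affine.
Separable losses test only the axes, which is why coordinate-wise medians and trimmed means preserve monotonicity for them.

Our tests use Hessians that are singular or, in Theorem~\ref{thm:strong}, arbitrarily ill-conditioned.
For losses that are both $\mu$-strongly convex and $L$-smooth, with $\mu$ and $L$ fixed, they yield~\eqref{eq:line} only for a bounded range of $t$.
We make no claim about that class, and describing its monotonicity-preserving rules is a natural next question.

\appendix

\section{Definitions}\label{app:definitions}

All norms are Euclidean.
A differentiable loss $\ell:\R^d\to\R$ is \emph{$L$-smooth} if $\nabla\ell$ is $L$-Lipschitz, \emph{$\mu$-strongly convex} if $\ell-\frac{\mu}{2}\|\cdot\|^2$ is convex, and \emph{separable} if it is a sum of functions of one coordinate each.
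An operator $\F$ is \emph{strongly monotone} if, for some $\mu_\F>0$, the left side of~\eqref{eq:monotone} is always at least $\mu_\F\|\theta-\omega\|^2$.
It is \emph{co-coercive} if, for some $L_\F>0$, that side is always at least $\|\F(\theta)-\F(\omega)\|^2/L_\F$.

The following inequality of \citet{baillon1977} is used only in Corollary~\ref{cor:smooth}.
If $\ell:\R^d\to\R$ is convex and $L$-smooth, then for all $\theta,\omega\in\R^d$,
\begin{equation}\label{eq:BH}
  \|\nabla\ell(\theta)-\nabla\ell(\omega)\|^2
  \le L\,\ip{\theta-\omega}{\nabla\ell(\theta)-\nabla\ell(\omega)} .
\end{equation}

\section{Deferred Proof of Theorem~\ref{thm:strong}}\label{app:strong}

\begin{proof}
If $F$ is positively affine and the losses are $\mu$-strongly convex, the left side of~\eqref{eq:monotone} is at least $\mu\big(\sum_i\alpha_i\big)\|\theta-\omega\|^2$.
If all the weights vanish, $\F$ is constant and hence not strongly monotone.
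It remains to show that monotonicity for all $\mu$-strongly convex losses makes $F$ positively affine.

Fix $w\ne0$ and $\delta\perp w$.
For $c\in\R^n$, write $T_cg:=(g_1+c_1w,\ldots,g_n+c_nw)$.
Given $t\in\R$, put
\[
  u=w+t\delta,
  \qquad
  H=\frac{ww^\top}{\|w\|^2}+\Big(I-\frac{uu^\top}{\|u\|^2}\Big).
\]
Since $\ip{w}{u}=\|w\|^2>0$, we have $u\ne0$ and $Hu=w$.
The matrix $H$ is a sum of two orthogonal projectors whose kernels, $w^\perp$ and $\R u$, meet only at $0$, so it is positive definite.
Hence, for any $g$, any $c\in(0,\infty)^n$ and $s>0$ large enough, the losses
\[
  \ell_j(\theta)=\ip{g_j}{\theta}+\frac{s\,c_j}{2}\,\theta^\top H\theta,
  \qquad j=1,\ldots,n,
\]
are $\mu$-strongly convex.
Their tuple of gradients is $g$ at the origin and $T_cg$ at $u/s$, so monotonicity gives
\begin{equation}\label{eq:line-strong}
  \ip{w+t\delta}{F(T_cg)-F(g)}\ge0 .
\end{equation}
The losses depend on $t$, but the vector $F(T_cg)-F(g)$ does not.
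As $t$ is arbitrary, the function $g\mapsto\ip{\delta}{F(g)}$ is invariant under $T_c$ for every $c\in(0,\infty)^n$.

Every $c\in\R^n$ can be written as $a-b$ with $a,b\in(0,\infty)^n$, and then $T_c=T_a\circ T_b^{-1}$.
The invariance therefore holds for all $c\in\R^n$.
In particular, adding any $w\perp\delta$ to a single input leaves $\ip{\delta}{F(g)}$ unchanged, and replacing the inputs one at a time gives~\eqref{eq:P}.
By Step~2 (see Remark~\ref{rem:scope}), $F(g)=\sum_i\alpha_ig_i+C$ for some $\alpha\in\R^n$.
Finally, \eqref{eq:line-strong} at $t=0$ gives $\sum_i\alpha_ic_i\ge0$ for all $c\in(0,\infty)^n$, so every $\alpha_i$ is nonnegative.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{abadi2016}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang.
Deep learning with differential privacy.
In \emph{ACM Conference on Computer and Communications Security}, 2016.

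\bibitem[Acz\'el and Wagner(1980)]{aczel1980}
J.~Acz\'el and C.~Wagner.
A characterization of weighted arithmetic means.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 1(3):259--260, 1980.

\bibitem[Acz\'el et~al.(1984)]{aczel1984}
J.~Acz\'el, C.~T. Ng, and C.~Wagner.
Aggregation theorems for allocation problems.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 5(1):1--8, 1984.

\bibitem[Baillon and Haddad(1977)]{baillon1977}
J.-B. Baillon and G.~Haddad.
Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones.
\emph{Israel Journal of Mathematics}, 26:137--150, 1977.

\bibitem[Boudou et~al.(2026)]{boudou2026}
T.~Boudou, B.~Le~Bars, N.~Gupta, and A.~Bellet.
Dangerous liaisons of convex learning and non-affine aggregation.
arXiv:2606.28123, 2026.

\bibitem[Donoho(1982)]{donoho1982}
D.~L. Donoho.
Breakdown properties of multivariate location estimators.
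Ph.D.\ qualifying paper, Harvard University, 1982.

\bibitem[Endriss et~al.(2022)]{endriss2022}
U.~Endriss, A.~Novaro, and Z.~Terzopoulou.
Representation matters: Characterisation and impossibility results for interval aggregation.
In \emph{International Joint Conference on Artificial Intelligence}, 2022.

\bibitem[Hardt et~al.(2016)]{hardt2016}
M.~Hardt, B.~Recht, and Y.~Singer.
Train faster, generalize better: Stability of stochastic gradient descent.
In \emph{International Conference on Machine Learning}, 2016.

\bibitem[McConway(1981)]{mcconway1981}
K.~J. McConway.
Marginalization and linear opinion pools.
\emph{Journal of the American Statistical Association}, 76(374):410--414, 1981.

\bibitem[Rousseeuw and Leroy(1987)]{rousseeuw1987}
P.~J. Rousseeuw and A.~M. Leroy.
\emph{Robust Regression and Outlier Detection}. Wiley, 1987.

\bibitem[Rubinstein and Fishburn(1986)]{rubinstein1986}
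A.~Rubinstein and P.~C. Fishburn.
Algebraic aggregation theory.
\emph{Journal of Economic Theory}, 38(1):63--77, 1986.

\bibitem[Yin et~al.(2018)]{yin2018}
D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett.
Byzantine-robust distributed learning: Towards optimal statistical rates.
In \emph{International Conference on Machine Learning}, 2018.

\end{thebibliography}

\end{document}
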